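\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathsf{err}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}
\title{\textbf{Error Exponent and Data Length of Signature-Based Clustering against Deletion Errors for DNA Data Storage}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNA storage system returns an unordered pool of noisy \textit{reads}, which have to be grouped according to the strand that produced them. Aligning two reads is expensive, so practical decoders map each read to a vector, called its \textit{signature}, and compare Hamming or Euclidean distances. We determine how well the best such map performs, for uniformly random binary data and every fixed deletion probability $0<p<1$.

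We first consider the probability that an unrelated read is at least as close to a given read as a second copy is. For strands of length $\ell$ and signatures of $D$ bits, where $\ell^{1+\Omega(1)}\le D\le e^{o(\ell)}$, its minimum is $e^{-E}$ with
\[
E=\ell\cdot\exp\Big(-(1+o(1))\sqrt{2\ln\tfrac1{1-p}\cdot\ln\tfrac{\ell}{\ln D}}\Big).
\]
We then consider $M=2^n$ strands with between $2$ and $M$ reads each, and require every read to be closer to all its copies than to any other read. With data of length $O(n)$ this takes signatures of $M^{\Omega(1)}$ bits. With signatures of $n^C$ bits, $C>1$, the least data length is $n\exp\big((1+o(1))\sqrt{2\ln\frac1{1-p}\ln n}\big)$. Finally, if the two reads in a comparison may use different maps, then $n^{O(1)}$ bits and data length $O(n)$ suffice together.
\end{abstract}

\section{Introduction}
Synthetic DNA can hold archival data at very high density and for a very long time. Following the demonstrations in \cite{Church,Goldman}, a large literature has studied the coding problems of this medium (see \cite{SH} for a survey). One of them is that the data is spread over many short \textit{strands} which are kept in no particular order. Each strand carries an address and a data part, and sequencing returns several noisy \textit{reads} of it. Before decoding, the receiver has to find out which reads belong together.

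In \cite{Organick}, the reads are clustered by edit distance. Since this distance is costly to compute, the algorithm of \cite{Rashtchian} maps every read to a binary \textit{signature} that records its short substrings, and uses Hamming distances between signatures to avoid most alignments. Signatures remain a component of recent systems \cite{GACHA}. In \cite{Guo}, the map is learned by a neural network and signatures are compared in Euclidean distance.

In \cite{CKVY}, the authors identified reads from their addresses alone, and in \cite{SBKY} addresses and data were combined for the erasure channel. In \cite{Source}, Singhvi et al.\ took this \emph{permutation recovery problem} to the deletion channel. They asked how long the data parts of $M=2^n$ strands must be, and how many data comparisons can be saved. Their comparison is an alignment, and with it they recover the clusters from data of length $O(n)$ whenever $(1-p)(2-\gamma_2)>1$. Here $p$ is the deletion probability and $\gamma_2$ is the Chv\'atal--Sankoff constant, so the condition requires $p<0.18$. It is natural to ask whether a good enough signature, designed or learned, can replace these alignments at the same data length.

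Earlier results do not settle this question. In \cite{BCSS}, the authors tested whether two reads of length-$\ell$ random strings have a common origin by comparing block sums, with error probability $\exp(-\Theta(\ell^{1/3}))$ for every $p<1$; related tests appear in \cite{HPPZ,KMMP}. In \cite{JP}, a search over alignments gives error probability $e^{-\Omega(\ell)}$ for testing a read against a noiseless string. In \cite{CW}, error exponents were bounded for the statistically optimal clustering rule. For worst-case strings, the least distortion of edit distance in $\ell_1$ is $\exp(\Theta(\sqrt{\ln\ell\ln\ln\ell}))$, by \cite{OR} and the recent preprint \cite{OAI}, after the lower bounds of \cite{KN,KR}. Distortion bounds do not answer our question, because a signature only has to put two distances in the right order, and may fail on rare strings.

In this paper, we find the best error exponent of a signature, up to a factor $1+o(1)$ in the logarithm of its ratio to $\ell$. The result holds for uniformly random binary data, every fixed $0<p<1$, and signature sizes from $\ell^{1+\Omega(1)}$ to $e^{o(\ell)}$. Under substitutions alone, the read itself is a signature with exponent $\Theta(\ell)$. Under deletions, however rare, we show that no signature of subexponential size has a linear exponent. Consequently, at data length $O(n)$, a filter that uses signatures of $M^{o(1)}$ bits and discards no copy still leaves $M^{2-o(1)}$ pairs to be aligned. For polynomial-size signatures the number of such pairs drops to zero at data length
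\[
n\exp\Big((1+o(1))\sqrt{2\ln\tfrac1{1-p}\cdot\ln n}\Big).
\]
We also show that this loss comes from applying the same map to both reads. Our results are asymptotic and concern exact clustering. They do not address the later assignment of addresses to clusters, and we do not claim that the optimal signatures can be computed in polynomial time.

\section{Problem Formulation}
Fix $0<p<1$ and let $q=1-p$. We write bits as $\pm1$. The channel $\mathsf{BDC}(p)$ retains each symbol independently with probability $q$. As in \cite{Source}, there are $M=2^n$ strands, one for each address in $\{\pm1\}^n$, and their data parts are independent and uniform in $\{\pm1\}^L$. Each strand is sent $N$ times through $\mathsf{BDC}(p)$, and a read consists of a noisy address and a noisy data part. Reads of the same strand are \emph{copies} of each other, and the classes of copies form the \emph{true partitioning}.

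\begin{definition}
A \textbf{signature of size $D$} is a map $\varphi$ from reads to a Euclidean space such that $d_\varphi(y,y')\triangleq\|\varphi(y)-\varphi(y')\|^2$ always lies in $\{0,1,\dots,D\}$. It is \textbf{binary} if it takes values in $\{0,1\}^D$, in which case $d_\varphi$ is the Hamming distance.
\end{definition}

Vectors in $\{0,\dots,a\}^m$ give signatures of size $ma^2$ under the Euclidean distance and, after unary encoding, of size $ma$ under the $\ell_1$ distance. The definition therefore covers substring counts and finite-precision neural embeddings. The map is arbitrary, but it is chosen before the data is drawn.

\begin{definition}
Let $X,X''$ be independent and uniform in $\{\pm1\}^\ell$. Let $Y,Y'$ be independent channel outputs of $X$, and let $Y''$ be a channel output of $X''$. The \textbf{error probability} of $\varphi$ is
\[
\err(\varphi)\triangleq P\big(d_\varphi(Y,Y'')\le d_\varphi(Y,Y')\big).
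\]
The \textbf{error exponent} $E(\ell,D)$ is the maximum of $-\ln\err(\varphi)$ over signatures of size $D$.
\end{definition}

\begin{definition}
Two reads of different strands are \textbf{confusable} under $\varphi$ if one of them is at least as close to the other as it is to one of its own copies. We say that $\varphi$ \textbf{separates} the reads if no pair is confusable.
\end{definition}

If $\varphi$ separates the reads, then the $N-1$ nearest neighbours of each read are its copies, and the true partitioning is found without any alignment. On the other hand, consider a filter that aligns each read with all reads within some radius of it. If the filter discards no copy, then it aligns every confusable pair, even when the radius depends on the read.

\begin{problem}\label{p1}
Given $p$, determine $E(\ell,D)$.
\end{problem}
\begin{problem}\label{p2}
Given $p$, find the pairs $(L,D)$ for which some signature separates the reads with high probability.
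\end{problem}

Both answers are expressed through the function
\[
\Lambda(H)\triangleq\frac{(\ln H)^2}{2\ln(1/q)}.
\]
In Sections~\ref{sec:lower} and~\ref{sec:upper}, we prove matching bounds for Problem~\ref{p1}. In Section~\ref{sec:part}, we address Problem~\ref{p2} and then allow two different maps. Throughout, $\gamma\in(0,1)$ is a fixed accuracy parameter, and implied constants may depend on $p$ and $\gamma$. Other auxiliary parameters are local to their section. Three of the proofs are given in the appendix.

\section{Limitations of Signatures over Deletion Channels}\label{sec:lower}
We let the deletion rate drift slightly at every scale, which has a small cost in probability. Under this drift, only few statistics of a read stay correlated with a second copy. An unrelated read can then afford to agree with all of them, and on average it is as close as a copy. That noise suppresses high Fourier degrees while shifts suppress low ones goes back to \cite{KN}. The drift is adapted from the unpredictable paths of \cite{BPP,HM}.

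In this section asymptotic notation refers to $H\to\infty$, and $\Lambda=\Lambda(H)$. Let
\[
\eta=\frac1{H\ln H},\qquad \epsilon=\sqrt\eta,\qquad k=\Big\lfloor\frac{\ln(1/\eta)}{\ln(1/(q+\epsilon))}\Big\rfloor .
\]
Let $b$ be the power of two with $e^{(1+\gamma/2)\Lambda}\le b<2e^{(1+\gamma/2)\Lambda}$, and let $j=1+\log_2b$.

\begin{definition}
The \textbf{drifting channel} acts on a block of $b$ symbols. For every dyadic interval $I\subseteq[b]$, draw $u_I$ independently and uniformly from $[0,\epsilon/j]$. Given these values, retain each position $i$ independently with probability $q+\sum_{I\ni i}u_I\in[q,q+\epsilon]$.
\end{definition}

In the next lemma, we show that the number of retained symbols is hard to predict at every scale.

\begin{lemma}\label{lem:drift}
Let $A=8j/\epsilon$ and $z\ge0$. Given the deletion pattern to the left of an interval, the probability that exactly $z$ positions of the interval are retained is at most $A/(z+1)$.
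\end{lemma}

Let $V,V'$ be independent outputs of the drifting channel on a common uniform block $X$, and let $\mu$ be the law of $V$. For a function $g$ of the block, let $(\sK g)(v)=\E[g(X)\mid V=v]$. The operator $\sT=\sK\sK^*$ on $L^2(\mu)$ is positive semidefinite, fixes the constants, and satisfies $\ip f{\sT f}=\E[f(V)f(V')]$.

\begin{lemma}\label{lem:spec}
On functions of mean zero, the eigenvalues of $\sT$ are at most $q+\epsilon$. At most $e^{(1+o(1))\Lambda}$ of them exceed $\eta$, and the corresponding unit eigenfunctions are bounded in absolute value by $(b+1)^{k/2}\eta^{-1/2}$.
\end{lemma}
\begin{proof}
The operators $\sT$ and $\sK^*\sK$ have the same nonzero eigenvalues. Let $\chi_S(x)=\prod_{i\in S}x_i$. Write $S\to S'$ for the event that all positions of $S$ are retained and occupy the positions $S'$ of $V$. Given its length, $V$ is uniform and independent of the deletion pattern. Hence, for $v$ of length $m$,
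\[
(\sK\chi_S)(v)=\sum_{S'\subseteq[m],\ |S'|=|S|}P\big(S\to S'\,\big|\,|V|=m\big)\,\chi_{S'}(v).
\]
It follows that $\sK^*\sK$ preserves each Fourier degree. Conditioning also on the deletion pattern can only increase the norm of a conditional expectation, so
\[
\|\sK g\|^2\le\sum_S\hat g(S)^2P(S\text{ is retained})\le\sum_S\hat g(S)^2(q+\epsilon)^{|S|}.
\]
This proves the first claim. It also shows that eigenvalues $\lambda>\eta$ occur only in degrees at most $k$. A unit eigenfunction of $\sT$ for such a $\lambda$ equals $\sK g/\sqrt\lambda$, where $g$ has norm one and degree at most $k$. Since $|g|\le(b+1)^{k/2}$, the last claim follows.

We count these eigenvalues through the trace. For fixed $m$ and $S'$ we have $\sum_SP(S\to S'\mid |V|=m)=1$. Therefore,
\[
\sum_{|S|=s}\|\sK\chi_S\|^2=\sum_{m,S'}P(|V|=m)\sum_SP\big(S\to S'\,\big|\,|V|=m\big)^2\le\sum_{m,S'}\max_SP(S\to S',\,|V|=m),
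\]
where $|S'|=s$. The pair $(m,S')$ is determined by the numbers $z_0,\dots,z_s\in\{0,\dots,b\}$ of output symbols before, between and after the elements of $S'$. The last event requires the $s+1$ gaps of $S$ to retain exactly $z_0,\dots,z_s$ symbols. Applying Lemma~\ref{lem:drift} from left to right bounds its probability by $\prod_iA/(z_i+1)$. The trace in degree $s$ is thus at most $\big(A(1+\ln(b+1))\big)^{s+1}$. Here the base is $H^{1/2+o(1)}$, and $k=(1+o(1))\ln H/\ln(1/q)$. Summing over $s\le k$ and dividing by $\eta$ gives $e^{(1+o(1))\Lambda}$.
\end{proof}

In the next lemma, we dominate $\sT$ by an operator that retains little information about the block.

\begin{lemma}\label{lem:dom}
There is a function $w(v)$ with at most $e^{\eta b}$ values such that $\sT\preceq\sU\triangleq3\eta\,\mathrm{Id}+(1-3\eta)\Pi$, where $\Pi$ is the conditional expectation given $w$.
\end{lemma}
\begin{proof}
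Let $f_1,\dots,f_r$ be orthonormal eigenfunctions of mean zero for all eigenvalues above $\eta$, and let $\mathsf P$ be the projection onto their span. Let $w$ list their values, rounded to multiples of $\eta/(2\sqrt r)$. By Lemma~\ref{lem:spec}, the logarithm of the number of values of $w$ is $O(r\ln^3H)\le\eta b$.

Every unit function in the span is uniformly within $\eta/2$ of a function of $w$. Hence $\|\mathsf P(\mathrm{Id}-\Pi)\|=\|(\mathrm{Id}-\Pi)\mathsf P\|\le\eta/2$. For a unit function $f$ of mean zero, we get $\|\mathsf Pf\|^2\le\|\Pi f\|^2+2\eta$. Since $q+\epsilon\le1-3\eta$ for large $H$,
\[
\ip f{\sT f}\le\eta+(q+\epsilon)\|\mathsf Pf\|^2\le3\eta+(1-3\eta)\|\Pi f\|^2=\ip f{\sU f}.
\]
Both operators are self-adjoint and fix the constants, so the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $H_0=H_0(p,\gamma)$ such that, if $H\ge H_0$, $D\ge2$ and
\[
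\ln D\le\ell\,e^{-(1+\gamma)\Lambda(H)},
\]
then every signature of size $D$ has $\err(\varphi)\ge e^{-\ell/H}$. This remains true if the strings are cut at a fixed position and $\varphi$ receives the two noisy parts separately.
\end{theorem}
\begin{proof}
Divide each part into blocks of length $b$. This gives $s$ blocks, where $\ell/b-2\le s\le\ell/b$, and fewer than $2b$ leftover positions. We condition on the deletion of all leftover positions in the three reads, an event of probability at least $p^{6b}$. Then $\varphi$ is a function of the $s$ block outputs. The hypothesis gives $\eta s/\ln D\to\infty$, and in particular $b,\ln D\le\eta\ell$. Let $\mathcal E$ be the event $d_\varphi(Y,Y'')\le d_\varphi(Y,Y')$.

Consider the following law $Q$, under which the blocks are independent. In each block, $Y$ and $Y'$ receive $V$ and $V'$. With probability $3\eta$, the block is \emph{duplicated} and $Y''$ receives $V''=V$. Otherwise $V''$ is drawn from $\mu$ conditioned on $w(V'')=w(V)$. The three reads have the same marginal law, and $\E[f(V)g(V'')]=\ip f{\sU g}$.

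Since $0\preceq\sT\preceq\sU$, we have $\sT^{\otimes s}\preceq\sU^{\otimes s}$. Applying this to each coordinate of $\varphi$ gives
\[
\E_Q\big[d_\varphi(Y,Y'')-d_\varphi(Y,Y')\big]\le0 .
\]
The difference is an integer and is at least $-D$, so $Q(\mathcal E)\ge1/(D+1)$. More than $6\eta s$ blocks are duplicated with probability at most $e^{-\eta s}\le1/(2D+2)$. Hence we can fix a set of at most $6\eta s$ duplicated blocks such that the conditional law $Q_1$ has $Q_1(\mathcal E)\ge1/(3D)$.

We return to the true law in two steps. For laws $Q'\ll P'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
P'(\mathcal E)\ge Q'(\mathcal E)^2\big/\E_{Q'}[dQ'/dP'],
\end{equation}
and the denominator is multiplicative over independent coordinates.

First, let $Q_2$ be the law in which every $V''$ is drawn from $\mu$ independently of $(V,V')$. A duplicated block contributes to $\E_{Q_1}[dQ_1/dQ_2]$ the factor $\E[1/\mu(V)]\le2^{b+1}$. Any other block contributes the number of values of $w$, which is at most $e^{\eta b}$. Hence $Q_2(\mathcal E)\ge(3D)^{-2}e^{-O(\eta\ell)}=e^{-O(\eta\ell)}$.

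Second, $Q_2$ is the true experiment with drifting channels in place of $\mathsf{BDC}(p)$. Fix all the variables $u_I$ so that the probability of $\mathcal E$ does not decrease. There are at most $3\ell$ deletion decisions, they are now independent, and each contributes at most $1+\epsilon^2/(pq)$ to the denominator in \eqref{eq:cs}. Therefore $\err(\varphi)\ge p^{6b}e^{-O(\eta\ell)}=e^{-O(\eta\ell)}\ge e^{-\ell/H}$.
\end{proof}

\section{Construction of Signatures}\label{sec:upper}
We now show that the function $\Lambda$ in Theorem~\ref{thm:lower} cannot be improved. We cut a read into windows, map each window to a vector, and add the vectors. Matching windows then contribute to the inner product wherever they are located. The main task is to control the far more numerous pairs of unrelated windows.

In this section $W$ is a large integer, and
\[
\sigma=\gamma/20,\qquad\theta=W^{1-4\sigma},\qquad\rho=W^{-1+5\sigma},\qquad R_0=\big\lfloor e^{(1-9\sigma)\Lambda(W)}\big\rfloor .
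\]
Note that $\theta\rho=W^\sigma\to\infty$. Until the proof of Theorem~\ref{thm:upper}, we take $X$ and $X''$ to be infinite, so that each of $Y,Y',Y''$ is an infinite uniform string.

We cut each read into consecutive \emph{windows} of length $W$. The \emph{span} of a part of a read is the smallest interval of source positions that contains the origins of its symbols. We cut the source into \emph{segments} of length $\lceil10W/q\rceil$. A segment is \emph{typical} if, in each of its subintervals of any length $t$, the numbers of positions retained in $Y$, in $Y'$ and in both are within $\sqrt t\ln W$ of $qt$, $qt$ and $q^2t$, respectively. Segments are typical independently, with probability $1-o(1)$ by Hoeffding's inequality.

\begin{lemma}\label{lem:F}
For large $W$ there is a map $F$ from $\{\pm1\}^W$ to a Euclidean space with $\E F=0$ and $\E\|F\|^2\le1$ under the uniform law, and with the following properties.
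\begin{enumerate}
\item[(i)] For every $x$ and uniform $x'$, we have $\E\,e^{\pm\theta\ip{F(x)}{F(x')}}\le1+1/R_0$.
\item[(ii)] For all $x,x'$, we have $\ip{F(x)}{F(x')}\ge-1/\theta$.
\item[(iii)] Fix the deletion patterns. Every typical segment contains the spans of a window $x$ of $Y$ and a window $x'$ of $Y'$, chosen from the patterns alone, such that these spans intersect and $P(\ip{F(x)}{F(x')}\ge\rho)\ge1/2$.
\end{enumerate}
\end{lemma}

The map $F$ is built from block sums, as in \cite{HPPZ,BCSS}, and amplified by tensor powers, as in \cite{Valiant}. A window has about $\sqrt W$ block sums that withstand the drift, each with correlation about $q$. A power $k$ with $q^k\approx1/W$ then gives about $W^{k/2}\approx e^{\Lambda(W)}$ features, which matches the count in Lemma~\ref{lem:spec}.

\begin{definition}
A vector $S$ is \textbf{flat} if $\E\cosh(\theta\ip{F(x)}S)\le12$ for uniform $x$. Let $R\le R_0$. A \textbf{group} is a sequence $x_1,\dots,x_R$ of windows. It is \textbf{balanced} if all partial sums $F(x_1)+\dots+F(x_i)$ are flat and the total sum has squared norm at most $4R$.
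\end{definition}

We do not assume that the groups of a read are balanced, but modify them so that they are. To \emph{refresh} a group, keep each window independently with probability $1/4$ and otherwise replace it by a new uniform window. To \emph{repair} a group, draw a refreshed version conditioned on being balanced. In the next lemma, we show that this conditioning is mild.

\begin{lemma}\label{lem:repair}
Let $g(z)$ be the probability that a refreshed version of the group $z$ is balanced. Then $\E[1/g(z)]\le4$ for uniform $z$.
\end{lemma}
\begin{proof}
The partial sums of a uniform group form a martingale, and $S\mapsto\E_x\cosh(\theta\ip{F(x)}S)$ is convex. By Lemma~\ref{lem:F}(i), the mean of this function at the total sum is at most $(1+1/R_0)^R\le e$. By Doob's inequality, some partial sum fails to be flat with probability at most $e/12$. The norm condition fails with probability at most $1/4$. So a uniform group is balanced with probability at least $1/2$.

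We use reverse hypercontractivity \cite[Corollary~1.11]{MOS}. On a finite product probability space, let $\mathsf N_t$ keep each coordinate with probability $e^{-t}$ and resample it otherwise. Then $\|\mathsf N_tf\|_r\ge\|f\|_s$ for $f\ge0$, $r<s<1$ and $t\ge\ln\frac{1-r}{1-s}$. Take $r=-1$, $s=1/2$, $t=\ln4$, and let $f$ be the indicator of the balanced groups. This gives $1/\E[1/g]\ge(\E f)^2\ge1/4$.
\end{proof}

Take the first $J=TR$ windows of a read and split them into $T$ consecutive groups. Let $S_t$ and $S'_t$ be the sums of $F$ over the $t$-th groups of two such sequences $z$ and $z'$. A \emph{chain} is a set $\Gamma\subseteq[T]^2$ whose elements increase strictly in both coordinates. There are $\binom{2T}T\le4^T$ chains. Define
\[
\score(z,z')=\max_\Gamma\sum_{(t,t')\in\Gamma}\ip{S_t}{S'_{t'}}.
\]

\begin{lemma}\label{lem:score}
Let $\hat Y,\hat Y',\hat Y''$ be obtained by repairing all groups independently. There is a constant $c_0>0$ such that, for $\tau=c_0\rho J$, all sufficiently large $W$ and $R\le R_0$, and all $T\ge1$,
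\[
P\big(\score(\hat Y,\hat Y')<3\tau\big)+P\big(\score(\hat Y,\hat Y'')>\tau\big)\le e^{-\Omega(J)}.
\]
\end{lemma}
\begin{proof}
We first study the refreshed reads $\tilde Y,\tilde Y',\tilde Y''$, on the event that all groups of the two reads being compared are balanced. A window keeps its span when it is replaced.

\emph{Unrelated windows.} Fix the deletion patterns and a chain $\Gamma$. Suppose that window $a$ of $\tilde Y$ lies in group $t$ and $(t,t')\in\Gamma$. Let $P_a$ be the sum of $F$ over the windows in group $t'$ of $\tilde Y'$ whose spans end before the span of $a$ begins. For all other $a$, let $P_a=0$. Let $\xi_a=|\ip{F(\tilde Y_a)}{P_a}|$ if $P_a$ is flat, and $\xi_a=0$ otherwise.

The window $\tilde Y_a$ is uniform given the earlier windows of $\tilde Y$ and all windows of $\tilde Y'$ that end before it begins. These determine $P_a$ and $\xi_1,\dots,\xi_{a-1}$, so the conditional mean of $e^{\theta\xi_a}$ is at most $24$. Hence $\sum_a\xi_a\le6J/\theta$ holds for all chains, except with probability $4^T24^Je^{-6J}\le e^{-J}$.

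If the groups are balanced, every $P_a$ is flat, because it is a partial sum. We repeat the argument with the reads exchanged. Thus, for every chain, the pairs of windows with disjoint spans contribute at most $12J/\theta$ in absolute value. For the independent read $\tilde Y''$, we take $P_a$ to be the sum over the whole group $t'$ and obtain $\score(\tilde Y,\tilde Y'')\le6J/\theta$.

\emph{Related windows.} At most $2J$ pairs of windows have intersecting spans, and each contributes at least $-1/\theta$. Except with probability $e^{-\Omega(J)}$, the first $\lfloor J/20\rfloor$ segments produce at most $JW$ symbols in each read, and at least half of them are typical. Given the patterns, each typical segment independently has probability at least $1/32$ that its pair from Lemma~\ref{lem:F}(iii) survives both refreshings and has inner product at least $\rho$. Call such a pair \emph{good}. Except with probability $e^{-\Omega(J)}$, there are at least $\beta J$ good pairs, for a constant $\beta>0$. No window lies in two good pairs.

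At most $2T$ pairs of groups have intersecting spans, and no two of these pairs cross. Call such a pair \emph{heavy} if it contains at least $\beta R/4$ good pairs. It contains at most $R$, so at least $\beta T/2$ pairs are heavy. Each group lies in at most $4/\beta$ heavy pairs. A greedy choice therefore gives a chain of at least $\beta^2T/16$ heavy pairs, and
\[
\score(\tilde Y,\tilde Y')\ge\beta^3\rho J/64-14J/\theta .
\]
Take $c_0=\beta^3/200$. Since $\theta\rho\to\infty$, this is at least $3\tau$, while $6J/\theta\le\tau$.

\emph{From refreshing to repairing.} We have shown that, for some constant $c>0$, a refreshed pair is balanced and violates its bound with probability at most $e^{-cJ}$. Let $G(y)$ be the product of $g$ over the $T$ groups of $y$. By Lemma~\ref{lem:repair} and Markov's inequality, $P(G(Y)<e^{-cJ/4})\le4^Te^{-cJ/4}\le e^{-cJ/8}$ for large $R$. If both reads have $G\ge e^{-cJ/4}$, then conditioning on being balanced multiplies probabilities by at most $e^{cJ/2}$. Each of the two probabilities in the lemma is thus at most $2e^{-cJ/8}+e^{-cJ/2}$.
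\end{proof}

\begin{theorem}\label{thm:upper}
There is $H_0=H_0(p,\gamma)$ such that, if $H\ge H_0$, $\ell\ge H^2$ and
\[
D\ge\ell H^2\exp\big(\ell\,e^{-(1-\gamma)\Lambda(H)}\big),
\]
then there are a binary signature $\varphi$ of size $D$ and a threshold $t$ with
\[
P(d_\varphi(Y,Y')>t)+P(d_\varphi(Y,Y'')\le t)\le e^{-\ell/H}.
\]
The signature depends only on the first $m$ symbols of a read, where $q\ell/8\le m\le q\ell/2$. The bound holds for all source lengths from $\ell$ to infinity, even if a read shorter than $m$ is counted as an error.
\end{theorem}
\begin{proof}
Let $W=\lfloor H/\ln H\rfloor$, $J_0=\lfloor q\ell/(2W)\rfloor$, $R=\min\{R_0,J_0\}$, $T=\lfloor J_0/R\rfloor$, $J=TR$ and $m=JW$. Then $R\to\infty$ as $H\to\infty$, and $J\ge J_0/2$. A read is shorter than $m$ with probability at most $e^{-q\ell/8}$. Otherwise its prefix is the same as for the infinite source.

Draw one repaired version of each word in $\{\pm1\}^m$, independently. For distinct prefixes the repairs are independent, as in Lemma~\ref{lem:score}. We may therefore fix them so that the event that the two prefixes are distinct and violate their score bound has probability $e^{-\Omega(J)}$. Equal prefixes will have distance zero. They cause no error for $(Y,Y')$, and have probability $2^{-m}$ for $(Y,Y'')$.

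We next map the repaired prefixes into the unit ball, so that inner products of pairs with score at least $3\tau$ exceed those of pairs with score at most $\tau$ by a margin $\delta$. If $T=1$, we use $S_1/\sqrt{4R}$, and $\delta=\Omega(\rho)$. If $T\ge2$, let $\lambda=2T/\tau$ and use the subsequence kernel (cf.\ \cite{Lodhi})
\[
\mathcal K(z,z')=\sum_\Gamma\exp\Big(\lambda\sum_{(t,t')\in\Gamma}\ip{S_t}{S'_{t'}}\Big).
\]
Write $e^{\lambda\ip S{S'}}=\ip{\mathbf e(S)}{\mathbf e(S')}$ for a feature map $\mathbf e$. Then $\mathcal K$ is the Gram kernel of the vectors $\bigoplus_i\sum_{t_1<\dots<t_i}\mathbf e(S_{t_1})\otimes\dots\otimes\mathbf e(S_{t_i})$. It is at least $e^{6T}$ when the score is at least $3\tau$, and at most $4^Te^{2T}\le e^{6T}-1$ when the score is at most $\tau$. Since the groups are balanced, $\mathcal K(z,z)\le4^Te^{4\lambda J}$. After scaling, $\ln(1/\delta)=O(T/\rho)=O(\ell/R_0)$, where we used $R=R_0$.

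Give each prefix a private extra coordinate so that its vector has norm one. Inner products between distinct prefixes do not change, and the angles in the two cases differ by at least $\delta$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ \cite{Charikar}. By Hoeffding's inequality and a union bound over $4^m$ pairs, some $O(m/\delta^2)$ hyperplanes reproduce all these probabilities within $\delta/10$. The sides of these hyperplanes, padded with zeros, form $\varphi$, and one threshold distinguishes the two cases.

The number of bits is $O(\ell/\rho^2)\le\ell H^2$ if $T=1$, and $O(\ell)\,e^{O(\ell/R_0)}$ otherwise. Both are at most $D$, since $\Lambda(W)=(1-o(1))\Lambda(H)$ and $9\sigma<\gamma/2$. The total error is $e^{-\Omega(J)}\le e^{-\ell/H}$, since $J=\Omega(\ell\ln H/H)$.
\end{proof}

The next corollary answers Problem~\ref{p1}.

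\begin{corollary}
Fix $0<p<1$ and $\delta>0$. If $\ell\to\infty$, $D\ge\ell^{1+\delta}$ and $\ln D=o(\ell)$, then
\[
E(\ell,D)=\ell\cdot\exp\Big(-(1+o(1))\sqrt{2\ln(1/q)\,\ln(\ell/\ln D)}\Big),
\]
and binary signatures attain this expression.
\end{corollary}
\begin{proof}
Let $u=\ln(\ell/\ln D)$, which tends to infinity, and let $\gamma<1/2$. Theorem~\ref{thm:lower} gives $E\le\ell/H$ when $\Lambda(H)=u/(1+\gamma)$. When $\Lambda(H)=u/(1-2\gamma)$, we have $H=\ell^{o(1)}$ and $\ell e^{-(1-\gamma)\Lambda(H)}=o(\ln D)$, so Theorem~\ref{thm:upper} gives $E\ge\ell/H$. Now let $\gamma\to0$.
\end{proof}

\section{Recovering the True Partitioning}\label{sec:part}
We return to the pool of $MN$ reads. In the next theorem, the number of confusable pairs falls from nearly $M^2$ to zero.

\begin{theorem}\label{thm:part}
There is $\Delta_0=\Delta_0(p,\gamma)$ for which the following holds as $n\to\infty$. Let $2\le N\le M$ and $\Delta_0\le\Delta\le n$, where $N$ and $\Delta$ may depend on $n$.
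\begin{enumerate}
\item[(a)] If $L\le\Delta n$ and $2\le D\le\exp(ne^{-(1+\gamma)\Lambda(\Delta)})$, then every signature of size $D$ has at least $M^{2-\gamma}$ confusable pairs with probability $1-o(1)$.
\item[(b)] If $L\ge\Delta n$ and $D\ge n\Delta^3\exp(ne^{-(1-\gamma)\Lambda(\Delta)})$, then some binary signature of size $D$ separates the reads with probability $1-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A strand with a uniform address is a uniform string of length $\ell=n+L$. Apply Theorem~\ref{thm:lower} with $\gamma/2$ in place of $\gamma$ and with $H=2(1+\Delta)/(\gamma\ln2)$. Its hypothesis holds for large $\Delta_0$, because $\Lambda(H)/\Lambda(\Delta)\to1$. Hence $\err(\varphi)\ge M^{-\gamma/2}$.

Let $Y_x,Y'_x$ be the first two reads of the strand with address $x$. Let $Z$ count the ordered pairs $x\ne x'$ with $d_\varphi(Y_x,Y_{x'})\le d_\varphi(Y_x,Y'_x)$. Two independent addresses coincide with probability $1/M$, so $\E Z\ge M^{2-\gamma/2}-M$. The $M$ strands with their reads are independent, and each changes $Z$ by at most $2M$. By McDiarmid's inequality, $Z\ge M^{2-\gamma/2}/2$ except with probability $\exp(-\Omega(M^{1-\gamma}))$. There are at least $Z/2$ confusable pairs.

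(b) Apply Theorem~\ref{thm:upper} to the data parts, with $\gamma/2$ in place of $\gamma$, $\ell=\lfloor\Delta n\rfloor$ and $H=\Delta/4$. A given pair of reads is on the wrong side of the threshold with probability $O(e^{-4n})$, and there are at most $M^4=16^n$ pairs.
\end{proof}

Letting $\gamma\to0$ in Theorem~\ref{thm:part} gives the following answer to Problem~\ref{p2}.

\begin{corollary}
Fix $0<p<1$ and let $2\le N\le M$. Call $(L,D)$ feasible if some signature of size $D$ separates the reads with probability at least $1/2$.
\begin{enumerate}
\item[(i)] For $D=\lfloor n^C\rfloor$ with fixed $C>1$, the least feasible $L$ is $n\exp\big((1+o(1))\sqrt{2\ln(1/q)\ln n}\big)$.
\item[(ii)] For $L=O(n)$, feasibility requires $D=M^{\Omega(1)}$. Every signature of size $M^{o(1)}$ has $M^{2-o(1)}$ confusable pairs with probability $1-o(1)$.
\item[(iii)] For $L=\Delta n$, the least feasible $D$ is $M^a$ with $a=e^{-(1+o(1))\Lambda(\Delta)}$, as $n\to\infty$ and then $\Delta\to\infty$.
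\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:lower} compares quadratic forms, and so it needs both reads to pass through the same map. Using two maps is known to help in binary hashing \cite{Asym}. In the next theorem, we show that here it removes the loss altogether. We write $d_H$ for the Hamming distance.

\begin{theorem}\label{thm:asym}
For every $0<p<1$ there are $c,C>0$ such that, for all large $\ell$, there are maps $\varphi,\psi$ from reads to $\{0,1\}^D$ with $D\le\ell^C$, and a threshold $t$, satisfying
\[
P\big(d_H(\varphi(Y),\psi(Y'))>t\big)+P\big(d_H(\varphi(Y),\psi(Y''))\le t\big)\le e^{-c\ell}.
\]
Hence, for $N\le M$ and $L=\lceil4n/c\rceil$, two maps of $n^{O(1)}$ bits determine the true partitioning with probability $1-o(1)$.
\end{theorem}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We may assume that the interval has length at least $z\ge1$. It then contains a dyadic interval $I$ of length $h\ge(z+1)/4$. Condition on the deletion pattern outside $I$ and on all $u_{I'}$ with $I'\ne I$. The variable $u=u_I$ affects only positions in $I$, so it is still uniform on $[0,\epsilon/j]$.

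Let $\xi_i$ indicate that position $i$ is retained, and let $Z=\sum_{i\in I}\xi_i$. The event in the lemma now prescribes a value $x$ for $Z$, and we may assume $0\le x\le h$. We have
\begin{align*}
\frac d{du}P_u(Z\ge x)&=\sum_{i\in I}P_u(Z-\xi_i=x-1)\ge x\,P_u(Z=x),\\
\frac d{du}P_u(Z\ge x+1)&=\sum_{i\in I}P_u(Z-\xi_i=x)\ge(h-x)\,P_u(Z=x).
\end{align*}
Adding and integrating gives $h\int_0^{\epsilon/j}P_u(Z=x)\,du\le2$. The conditional probability is therefore at most $2j/(\epsilon h)\le A/(z+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
\emph{Step 1: a kernel at one scale.} Let $\alpha\in\{\sigma,\frac12-\sigma\}$, $K=\lfloor W^\alpha\rfloor$ and $B=\lfloor W^{\alpha+\sigma}\rfloor$, so that $KB\le W^{1-\sigma}$. Let $k$ be even, with $16/\alpha\le k=O(\ln W)$. For a window $x$ and $0\le a\le W-KB$, let $v_a(x)\in\mathbb R^K$ list the sums of the $K$ consecutive blocks of length $B$ that follow position $a$, divided by $\sqrt{KB}$. Call $x$ \emph{regular} if
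\[
\big|\ip{v_a(x)}{v_{a'}(x)}-\mathbb I_{a=a'}\big|\le K^{-1/4}\quad\text{whenever }a\equiv a'\pmod B .
\]
Let $\kappa(x,x')=0$ unless both windows are regular, and otherwise let
\[
\kappa(x,x')=\frac1{2WB}\sum_{a,a'}\ip{v_a(x)}{v_{a'}(x')}^k .
\]
This kernel is nonnegative. It is the Gram kernel of the vectors $(2WB)^{-1/2}\,\mathbb I_{x\text{ regular}}\sum_av_a(x)^{\otimes k}$.

Let $x$ be regular. Within a residue class modulo $B$, the Gram matrix of the vectors $v_a(x)^{\otimes k/2}$ has absolute row sums at most $(1+K^{-1/4})^{k/2}+WK^{-k/8}=1+o(1)$. This bounds its operator norm. Summing over the $B$ classes gives
\begin{equation}\label{eq:frame}
\sum_a\ip{v_a(x)}v^k\le2B\quad\text{whenever }\|v\|^2\le1+K^{-1/4}.
\end{equation}
In particular, $\kappa\le1$.

\emph{Step 2: an unrelated window.} Let $x$ be regular and $x'$ uniform. Then $\ip{v_a(x)}{v_{a'}(x')}$ is a weighted sum of independent signs with variance at most $2/K$, so its $2k$-th moment is at most $(4k/K)^k$. By Minkowski's inequality,
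\begin{equation}\label{eq:second}
\E\,\kappa(x,x')^2\le W^2(4k/K)^k .
\end{equation}
Let $Z_{a'}=\frac1{2B}\sum_a\ip{v_a(x)}{v_{a'}(x')}^k$ if $\|v_{a'}(x')\|^2\le1+K^{-1/4}$, and $Z_{a'}=0$ otherwise. Then $W\kappa\le\sum_{a'}Z_{a'}$. Moreover, $0\le Z_{a'}\le1$ by \eqref{eq:frame}, and $\E Z_{a'}\le W(4k/K)^{k/2}\le1/W$. The variables $Z_{a'}$ in one residue class modulo $KB$ are independent. Jensen's inequality over these classes gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac W{KB}\,\kappa(x,x')\Big)\le(1+2/W)^W<8 .
\end{equation}
Both \eqref{eq:second} and \eqref{eq:mgf} are trivial if $x$ is not regular.

\emph{Step 3: related windows.} Let $A_1,\dots,A_K$ be disjoint sets of $B$ source positions, and let $A'_1,\dots,A'_K$ be another such family. The quadratic form
\[
Z=\frac1{KB}\sum_{i=1}^K\Big(\sum_{s\in A_i}X_s\Big)\Big(\sum_{s\in A'_i}X_s\Big)
\]
has mean $\frac1{KB}\sum_i|A_i\cap A'_i|$ and variance at most $2/K$. A polynomial $f$ of degree two in uniform signs satisfies $\|f\|_r\le(r-1)\|f\|_2$ for $r\ge2$ \cite[Theorem~9.21]{OD}. Taking $r=16/\alpha$ gives
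\begin{equation}\label{eq:quad}
P(|Z-\E Z|>K^{-1/4})\le W^{-3}.
\end{equation}
In particular, a uniform window is regular with probability $1-o(1)$.

In a typical segment, an interval that contributes $z$ symbols to a read has length $z/q+O(\sqrt z\ln W+\ln^2W)$. Let $x$ be the window of $Y$ that contains the first retained symbol after the midpoint of the segment. Its span contains $(1+o(1))W$ symbols of $Y'$, which lie in at most three windows. Let $x'$ be one that contains the most. Both spans lie in the segment, and they share an interval of length at least $(1/3-o(1))W/q$. At least $W/4$ symbols of $x$ originate in this interval at distance at least $W/100$ from its ends.

Let $a+1$ be the position in $x$ of such a symbol, and let $a_0$ be the number of symbols of $x'$ that precede it in the source. Take $a_0\le a'\le a_0+B/\ln W$. Both $v_a(x)$ and $v_{a'}(x')$ are defined, because $KB=o(W)$. For each $i\le K$, the endpoints of the spans of their $i$-th blocks differ by $O(\sqrt{KB}\ln W+B/\ln W)=o(B)$. These spans have length $(1+o(1))B/q$, so the two blocks share $(q+o(1))B$ source positions.

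By \eqref{eq:quad}, with probability $1-o(1)$ both windows are regular and $\ip{v_a(x)}{v_{a'}(x')}=q+o(1)$ for all these pairs $(a,a')$. The other terms of $\kappa$ are nonnegative and $k=O(\ln W)$, so
\begin{equation}\label{eq:signal}
\kappa(x,x')\ge\frac{(q-o(1))^k}{8\ln W}\ge q^k\,W^{-o(1)} .
\end{equation}

\emph{Step 4: two scales.} Let $\kappa_1$ be the kernel with $\alpha=\frac12-\sigma$ and with $k$ the largest even integer such that $q^k\ge W^{-1+6\sigma}$. Let $\kappa_2$ be the kernel with $\alpha=\sigma$ and $k=2\lceil8/\sigma\rceil$. From now on let $\kappa=\kappa_1\kappa_2$. This is the Gram kernel of the tensor product $F_0$ of the two feature maps, and $0\le\kappa\le\min\{\kappa_1,\kappa_2\}\le1$.

For $\kappa_1$ we have $k\ln K=(1+o(1))(1-6\sigma)(1-2\sigma)\Lambda(W)$. For $\kappa_2$ we have $W/(KB)\ge W^\sigma\theta$. So \eqref{eq:second} and \eqref{eq:mgf} give, for every $x$ and uniform $x'$,
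\[
\E\,\kappa^2\le\nu\triangleq e^{-(1-8\sigma)\Lambda(W)},\qquad\E\big[e^{\theta\kappa}\,\mathbb I_{\theta\kappa>1}\big]\le8e^{1-W^\sigma}.
\]
Let $F=F_0-\E F_0$, so that $\E F=0$ and $\E\|F\|^2\le1$. Since $0\le\ip{F_0(x)}{\E F_0}\le\sqrt\nu$ for all $x$, the inner product $\ip{F(x)}{F(x')}$ is always within $2\sqrt\nu\le1/\theta$ of $\kappa(x,x')$. This proves (ii). For the windows of Step 3, \eqref{eq:signal} gives $\kappa\ge W^{-1+6\sigma-o(1)}$ with probability $1-o(1)$, which proves (iii).

For (i), let $Z=\pm\theta\ip{F(x)}{F(x')}$. Then $\E Z=0$, $\E Z^2\le9\theta^2\nu$ and $|Z|\le\theta\kappa+1$. If $\theta\kappa\le1$, then $e^Z-1-Z\le2Z^2$. Otherwise $e^Z-1-Z\le e^{\theta\kappa+1}$. Hence
\[
\E\,e^Z\le1+18\theta^2\nu+8e^{2-W^\sigma}\le1+1/R_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Apply Theorem~\ref{thm:upper} with $\gamma=1/2$ and $H=H_0$ at source length $h=\lceil10H_0\ln\ell\rceil$. Its threshold defines a symmetric relation on words of some length $m\ge qh/8$. Two independent uniform words are related with probability at most $\ell^{-10}$. Remove from the relation every word that is related to more than an $\ell^{-5}$ fraction of all words. These words form at most an $\ell^{-5}$ fraction. Call a source piece of length $h$ \emph{successful} if its two outputs begin with related words of length $m$. Disjoint pieces are successful independently, with probability at least $1-3\ell^{-5}$.

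Let $J=\lfloor q\ell/(6h)\rfloor$, so that $J\ln\ell=\Omega(\ell)$. Cut the first $3hJ$ symbols of each read into $J$ \emph{frames} of length $3h$. A read is too short with probability $e^{-\Omega(\ell)}$, so we may take the sources to be infinite. Two frames \emph{match} if they contain related substrings. A fixed frame matches at most a $9h^2\ell^{-5}\le\ell^{-4}$ fraction of all frames.

Cut the first $3hJ$ source positions into $J$ triples of pieces. Except with probability $2^J(9\ell^{-5})^{J/2}=e^{-\Omega(\ell)}$, at least $J/2$ triples consist of three successful pieces. In each read, at most one frame boundary falls inside the output of a triple. So one of the three pieces is cut in neither read, and it yields matching frames. A frame contains at most $3h/m\le24/q$ disjoint words of length $m$. Hence at least $qJ/48$ frames of $Y$ match a frame of $Y'$.

We scan the frames of $Y$ in order and keep some of them. For $x\in\{\pm1\}^{3h}$, let $r(x)$ be the number of kept frames that match $x$, and let $\Psi=\sum_x\ell^{\,r(x)}$. We keep a frame if doing so multiplies $\Psi$ by at most $1+1/\ell$. Then $\Psi\le e\,2^{3h}$ throughout, so $r(x)\le C_1$ for an integer constant $C_1$. Given the earlier frames, adding the next one increases $\Psi$ by at most $\ell^{-3}\Psi$ in expectation. It is therefore rejected with probability at most $\ell^{-2}$. Except with probability $e^{-\Omega(\ell)}$, at most $qJ/96$ frames are rejected.

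Compare $Y$ with a read whose frames are $x_1,\dots,x_J$ through the sum $\sum_ir(x_i)$. For $Y'$, this sum is at least $qJ/96$ except with probability $e^{-\Omega(\ell)}$. For $Y''$, its terms are independent given $Y$, are at most $C_1$, and are nonzero with probability at most $\ell^{-3}$. So it reaches $qJ/96$ with probability at most $2^J\ell^{-3qJ/(96C_1)}=e^{-\Omega(\ell)}$.

Finally, use coordinates $(i,x,u)\in[J]\times\{\pm1\}^{3h}\times[C_1]$. Let $\varphi$ have entry $\mathbb I_{r(x)\ge u}$, and let $\psi$ have entry $\mathbb I_{x_i=x}$. Their inner product is the sum above, and $\psi$ has constant weight. Pad $\varphi$ to constant weight on new coordinates where $\psi$ is zero. The Hamming distance is then a constant minus twice the sum, and $D\le2C_1J2^{3h}=\ell^{O(1)}$. The last statement of the theorem follows from a union bound over at most $M^4$ ordered pairs of reads.
\end{proof}

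\end{document}
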